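\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[comma,authoryear]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Ud}{U^{\rm d}}
\newcommand{\Kd}{K^{\rm d}}
\allowdisplaybreaks

\begin{document}

\title{\textbf{The Decoupled Multi-Asset Mean-Variance Portfolio Selection and Its Average Profitability}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study continuous-time mean-variance (MV) portfolio selection when each risky asset is traded by its own agent, who observes only the price of that asset. We solve this decoupled problem, with and without exploration, in time-varying markets with arbitrary constant correlations. The joint MV utility grows like $e^{KT}$, where $K$ is the average profitability of the market. We prove that the decoupled utility has an exponent of its own, given by a variational formula that is valid for finitely or infinitely many assets. Decoupling either costs nothing or retains an exponentially small share of the utility. In a finite market, the exponent is the profitability of the best single asset. In a large factor market, it is determined by a complex algebraic cone generated by the factor loadings. With generic loadings and exact factor pricing, it is the largest eigenvalue of a matrix whose trace is $K$, so decoupling costs nothing exactly when the factor risk premium stays on one line.
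\end{abstract}

\section{Introduction}

The mean-variance (MV) model of \cite{Markowitz} evaluates a portfolio as a whole, so the amount held in one asset depends on the parameters of all the others. In continuous time, a second kind of dependence appears. The optimal selection of \cite{ZhouLi} is a feedback of total wealth, and hence the position in each asset reacts to the price movements of every other asset. This feedback makes the optimal utility grow exponentially with the horizon.

Reinforcement learning has renewed the interest in this model. \cite{WangZhou} introduce its exploratory formulation, \cite{Wang2019} treats many assets, and \cite{HuangJiaZhou} prove a regret bound. To stabilize learning with many assets, \cite{LiWuZhang} assign to each asset a single-asset agent with its own wealth account. They also isolate the average profitability $K$, which is the time average of the squared Sharpe ratio of the market. Their Theorem 2.1 recovers $K$, in a stationary market, from the single-asset profitabilities $K^{(i)}$ and the correlation matrix $L$.

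However, their single-asset agents are used only for learning, and the portfolio that is finally traded is a joint one. The agents can be used to \emph{compute} the average profitability. How much of it can they \emph{earn}? In this paper, we let the agents know all the model parameters and agree on a plan at time $0$. Afterwards each agent sees only the price of its own asset. Any loss is then caused by decoupling, and none by estimation.

The closest work is \cite{GuasoniMayerhofer}. In a one-period market, they maximize the Sharpe ratio over sums of single-asset option payoffs and characterize the optimum by a system of integral equations. For finitely many assets with constant coefficients, our optimum turns out to be such a sum, so we solve the lognormal case of their problem explicitly. With time-varying coefficients, the optimal payoffs can depend on the whole path. Decentralized investment is also studied by \cite{Sharpe} and \cite{Binsbergen}, with emphasis on the coordination of the managers' objectives. To our knowledge, neither the growth rate of the decoupled utility nor the class of markets in which decoupling costs nothing has been determined before.

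Several of our tools come from other fields. The Hermite expansion of functions of correlated Gaussian variables goes back to \cite{Lancaster}, and \cite{GuoZhang} combine it with Hadamard powers of the correlation matrix to study additive models. \cite{Davison} use a similar decomposition in tomography, and \cite{Cousin} use Wiener chaos to compute MV portfolios with transaction costs. \cite{LinPinkus} describe the closed span of ridge functions through the homogeneous polynomials that vanish on their directions. Our Theorem \ref{th:factor} contains a counterpart of that criterion for directions perturbed by idiosyncratic noise. Finally, the proof of Theorem \ref{th:growth} borrows the correspondence between commutative subproduct systems and homogeneous varieties \citep{ShalitSolel,DRS}, and is related to the joint spectral radius formulas in \cite{Muller}.

Our contributions are the following.

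1. We obtain the optimal decoupled portfolio selection and its utility in closed form, together with a sharp lower bound for long-only markets. We also solve the exploratory problem. The exploration variances of the single-asset agents in \cite{LiWuZhang} are optimal for the team under every correlation matrix.

2. For any finite or countable market with $K<\infty$, we determine the exponential growth rate $\Kd$ of the decoupled utility. Decoupling costs nothing if and only if $\Kd=K$.

3. We compute $\Kd$ for all finite markets and for approximate factor markets. For stationary, exactly priced factor markets with random loadings, we show that the number of assets needed for near-efficiency is exponential in $KT$.

Section 2 sets up the joint and decoupled models, and Section 3 solves the decoupled one. Section 4 studies $\Kd$. Section 5 evaluates the formulas in several markets, and Section 6 concludes. The proofs are given in the appendices.

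\section{Formulation of Problem}\label{se:form}

The market has a riskless asset with interest rate $r$ and $n$ risky assets. On $[0,T]$, the discounted prices follow
\[
\frac{dS^{(i)}_t}{S^{(i)}_t}=\sigma^{(i)}(t)\,dY^{(i)}_t,\qquad
Y^{(i)}_t=\int_0^t s_i(v)\,dv+B^{(i)}_t,\qquad
s_i(t)=\frac{\mu^{(i)}(t)-r}{\sigma^{(i)}(t)}.
\]
The volatilities $\sigma^{(i)}>0$, their reciprocals and the Sharpe ratios $s_i$ are bounded deterministic measurable functions. The Brownian motion $B=(B^{(1)},\dots,B^{(n)})$ has a constant, positive definite correlation matrix $L=(\rho^{(ij)})$, with smallest and largest eigenvalues $\ell_-$ and $\ell_+$.

With $s=(s_1,\dots,s_n)^\top$, we define the profitability matrix $C$ and the average profitabilities by
\begin{equation}\label{eq:C}
C=\frac1T\int_0^T s(t)s(t)^\top dt,\qquad K^{(i)}=C_{ii},\qquad K=\tr(L^{-1}C).
\end{equation}
The last two are $K^{(i)}(0,T)$ and $K(0,T)$ in \cite{LiWuZhang}. For constant nonnegative Sharpe ratios, $C_{ij}=\sqrt{K^{(i)}K^{(j)}}$, and the formula for $K$ is their Theorem 2.1. We assume $K>0$ throughout.

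\subsection{The joint MV model}

Let $\theta^{(i)}_t$ be the discounted amount in the $i$-th asset. It is progressively measurable for the augmented filtration of $B$, with $\E\int_0^T(\theta^{(i)}_t)^2dt<\infty$. The gain on that asset and the total wealth are
\[
G^{(i)}_t=\int_0^t\sigma^{(i)}\theta^{(i)}\,dY^{(i)},\qquad W_t=w^o+\sum_{i=1}^nG^{(i)}_t .
\]
Given the risk aversion $\gamma>0$, the utility in excess of the initial wealth is
\begin{equation}\label{eq:U}
U=\E(W_T)-\gamma\Var(W_T)-w^o .
\end{equation}

\begin{lemma}[\cite{ZhouLi}]
The maximum of \eqref{eq:U} is $U^*=(e^{KT}-1)/(4\gamma)$. It is attained by
\[
\sigma^{(i)}(t)\,\theta^{(i)}_t=\Big(w^o+\frac{e^{KT}}{2\gamma}-W_t\Big)\big(L^{-1}s(t)\big)_i .
\]
\end{lemma}

In particular, trading the $i$-th asset alone gives $U^{(i)}=(e^{K^{(i)}T}-1)/(4\gamma)$.

\subsection{The decoupled MV model}

We call a portfolio selection \emph{decoupled} if each $\theta^{(i)}$ is progressively measurable for the augmented filtration $\{\mathcal F^{(i)}_t\}$ of $S^{(i)}$, which is also that of $B^{(i)}$. The dependence on the parameters of the other assets is unrestricted. We denote by $\Ud$ the supremum of \eqref{eq:U} over decoupled selections.

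Both classes of selections are linear spaces. Therefore $4\gamma U^*$ and $4\gamma\Ud$ are the largest squared Sharpe ratios of terminal wealth in the two classes, and the \emph{efficiency} $\Ud/U^*$ does not depend on $\gamma$.

\section{The Decoupled Portfolio Selection}

No agent observes the total wealth, so it cannot serve as a state variable. We instead expand each gain in the Wiener chaos of its own asset. The problem then splits into one static MV problem for each order of the expansion.

\subsection{The optimal selection and its utility}

Let $X^{\circ k}$ be the entrywise $k$-th power of a matrix or vector $X$. Let $I_k^{(i)}$ be the $k$-fold Wiener--It\^o integral with respect to $B^{(i)}$. We write $q_k(t_1,\dots,t_k)\in\R^n$ for the vector with entries $s_i(t_1)\cdots s_i(t_k)$, and define the Hermite polynomials by $e^{vx-v^2t/2}=\sum_k{\rm He}_k(x;t)v^k/k!$.

\begin{theorem}\label{th:exact}
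The decoupled utility is
\begin{equation}\label{eq:main}
\Ud=\frac1{4\gamma}\sum_{k=1}^\infty\frac{T^k}{k!}K_k,\qquad
K_k=\tr\big((L^{\circ k})^{-1}C^{\circ k}\big).
\end{equation}
It is attained by a unique decoupled selection $\widehat\theta$, whose gains satisfy
\begin{equation}\label{eq:gain}
\widehat G^{(i)}_T-\E\big(\widehat G^{(i)}_T\big)
=\frac1{2\gamma}\sum_{k=1}^\infty\frac{(-1)^{k+1}}{k!}\,I^{(i)}_k\Big(\big((L^{\circ k})^{-1}q_k\big)_i\Big).
\end{equation}
If $s$ is constant and $x_k=(L^{\circ k})^{-1}s^{\circ k}$, then
\begin{equation}\label{eq:stat}
\widehat\theta^{(i)}_t=\frac1{2\gamma\sigma^{(i)}(t)}\sum_{k=0}^\infty\frac{(x_{k+1})_i}{k!}\,{\rm He}_k\big(s_iT-Y^{(i)}_t;t\big).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:exact}.
\end{proof}

The joint utility is the same series with $K^k$ in place of $K_k$. Since $K_1=K$, the combination formula in \eqref{eq:C} is the first term of \eqref{eq:main}, and decoupling costs nothing to first order in $T$. At order $k$, the agents face a static market with correlation matrix $L^{\circ k}$.

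Next, we compare $\Ud$ with simpler quantities.

\begin{theorem}\label{th:bounds}
(i) In every market,
\[
\frac1{\ell_+}\sum_{i=1}^nU^{(i)}\leqslant\Ud\leqslant\frac1{\ell_-}\sum_{i=1}^nU^{(i)} .
\]
(ii) Suppose that all correlations are nonnegative and that the tangency portfolio is long-only, i.e., $L^{-1}s(t)$ has nonnegative entries for every $t$. Then
\[
\Ud\geqslant\frac n{4\gamma}\big(e^{KT/n}-1\big),
\]
with equality for independent assets of equal profitability.
\end{theorem}
\begin{proof}
See Appendix \ref{app:bounds}.
\end{proof}

Part (i) uses the same spectral bound on Hadamard powers as \cite{GuoZhang}. Part (ii) shows that, among such markets with given $n$ and $K$, independent and identical assets are the worst case for decoupling.

\subsection{The Gaussian exploration of single-asset agents}

Now let the $i$-th agent sample its position from a density $p^{(i)}_t$ with mean $a^{(i)}_t/\sigma^{(i)}(t)$ and standard deviation $b^{(i)}_t/\sigma^{(i)}(t)$. As in \cite{DaiDongJia}, we represent the sampling noise by additional Brownian motions $\widetilde B^{(i)}$, independent of each other and of $B$:
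\[
d\widetilde G^{(i)}_t=a^{(i)}_tdY^{(i)}_t+b^{(i)}_td\widetilde B^{(i)}_t,\qquad
\widetilde G^{(i)}_0=0,\qquad \widetilde W_t=w^o+\sum_{i=1}^n\widetilde G^{(i)}_t .
\]
The process $\widetilde W$ has the drift and quadratic variation of the exploratory wealth in \cite{LiWuZhang} under the product density. We require that $p^{(i)}$ be progressively measurable for the filtration of $(B^{(i)},\widetilde B^{(i)})$ and that $a^{(i)},b^{(i)}$ be square integrable. With the entropy $h(p)=-\int p\ln p$ and a weight $\lambda>0$, the agents maximize
\begin{equation}\label{eq:expl}
\E(\widetilde W_T)-\gamma\Var(\widetilde W_T)-w^o+\lambda\sum_{i=1}^n\E\int_0^Th(p^{(i)}_t)\,dt .
\end{equation}

\begin{theorem}\label{th:expl}
Let $\kappa_i(t)=\int_t^Ts_i(v)^2dv$. The maximum of \eqref{eq:expl} is
\[
\Ud+\frac\lambda2\sum_{i=1}^n\int_0^T\Big[\ln\frac{\pi\lambda}{\gamma(\sigma^{(i)}(t))^2}+\kappa_i(t)\Big]dt,
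\]
and it is attained by
\begin{equation}\label{eq:policy}
p^{(i)}_t=\mathcal N\Big(\widehat\theta^{(i)}_t+\frac{s_i(t)}{\sigma^{(i)}(t)}\big(\widehat G^{(i)}_t-\widetilde G^{(i)}_t\big),\ \frac{\lambda e^{\kappa_i(t)}}{2\gamma(\sigma^{(i)}(t))^2}\Big).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:expl}.
\end{proof}

The variance in \eqref{eq:policy} is the one in Section 4.1 of \cite{LiWuZhang}, evaluated at the true parameters. The correlations enter only the mean. The exploration term in the maximum does not involve $L$, so we concentrate on $\Ud$ from now on.

\section{The Decoupled Average Profitability}

The average profitability $K$ is the exponential growth rate of $U^*$. In this section, we find the corresponding rate for $\Ud$. For fixed $n$, Theorem \ref{th:bounds}(i) shows that it is $\max_iK^{(i)}$. Large markets behave differently, because many agents can together produce nonlinear functions of a factor that none of them observes.

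\subsection{The growth rate in a general market}

We now allow countably many assets, with every finite submarket as in Section \ref{se:form}. The label $[n]$ refers to the first $n$ assets. For an infinite market, $K$, $U^*$ and $\Ud$ are the increasing limits of $K_{[n]}$, $U^*_{[n]}$ and $\Ud_{[n]}$. We assume $0<K<\infty$.

Let $H$ be a real Hilbert space with unit vectors $u_i$, of dense span, such that $\langle u_i,u_j\rangle=\rho^{(ij)}$. Let $H_\CC$ be its complexification, with inner product linear in the first argument. We denote by $V_k$ the closed span of the tensors $u_i^{\otimes k}$ in $H_\CC^{\otimes k}$, and by $P_k$ the orthogonal projection onto $V_k$.

\begin{lemma}\label{le:proj}
There is a unique $\vartheta\in L^2([0,T];H)$ with $\langle\vartheta(t),u_i\rangle=s_i(t)$ for all $i$ and almost all $t$. The positive operator $M=\frac1T\int_0^T\langle\,\cdot\,,\vartheta(t)\rangle\vartheta(t)\,dt$ satisfies $\langle Mu_i,u_j\rangle=C_{ij}$ and $\tr M=K$. The series for $\Ud$ in \eqref{eq:main} holds with
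\[
K_k=\tr(P_kM^{\otimes k})\leqslant K^k .
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:proj}.
\end{proof}

The vector $\vartheta(t)$ is the market price of risk. We define the \emph{hull} of the assets and the \emph{decoupled average profitability} by
\begin{equation}\label{eq:hull}
\mathcal Z=\{z\in H_\CC:\ z^{\otimes k}\in V_k\text{ for all }k\geqslant1\},\qquad
\Kd=\sup_{z\in\mathcal Z,\ \|z\|\leqslant1}\langle Mz,z\rangle .
\end{equation}
The hull is closed under complex scalar multiplication, contains every $u_i$, and depends only on the correlations.

\begin{theorem}\label{th:growth}
(i) The supremum in \eqref{eq:hull} is attained. For every $\varepsilon>0$ there is a constant $c$, depending only on $L$, $C$ and $\varepsilon$, such that
\[
e^{\Kd T}-1\leqslant4\gamma\Ud\leqslant c\,\big(e^{(\Kd+\varepsilon)T}-1\big).
\]
(ii) The following are equivalent: (a) $\Ud=U^*$; (b) $\Kd=K$; (c) there is a real vector $z\in\mathcal Z$ such that $\vartheta(t)\in\R z$ for almost all $t$.
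\end{theorem}
\begin{proof}
See Appendix \ref{app:growth}.
\end{proof}

Let $T\to\infty$ with $L$ and $C$ fixed, as in a stationary market or a periodic market over whole periods. Then
\[
\Ud/U^*=e^{-(K-\Kd)T+o(T)} .
\]
Thus the efficiency either equals one at every horizon or tends to zero exponentially. By (c), the second case occurs whenever the market price of risk does not stay on one line, however many assets are traded.

\subsection{The factor market}

We now compute the hull under an approximate factor structure in the sense of \cite{Chamberlain}.

\medskip\noindent\textbf{Assumption F.} We have $\rho^{(ij)}=\beta_i^\top\beta_j+\Gamma_{ij}$ with loadings $\beta_i\in\R^m$. All finite principal submatrices of $\Gamma$ have their eigenvalues in a fixed interval $[\delta,\Delta]\subset(0,\infty)$. Moreover, $\sum_i(y^\top\beta_i)^2=\infty$ for every nonzero $y\in\R^m$.
\medskip

Every finite market satisfies this assumption with $m=0$ and $\Gamma=L$. Let $\mathcal J$ be the set of real homogeneous polynomials $p$ on $\R^m$, of positive degree, such that $\sum_ip(\beta_i)^2<\infty$. We define the \emph{loading cone} by
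\[
\mathcal V=\{y\in\CC^m:\ p(y)=0\text{ for all }p\in\mathcal J\}.
\]
As in arbitrage pricing theory, the Sharpe ratios decompose uniquely as
\begin{equation}\label{eq:apt}
s_i(t)=\beta_i^\top\eta(t)+\alpha_i(t),\qquad\sum_i\int_0^T\alpha_i(t)^2dt<\infty
\end{equation}
(see Appendix \ref{app:factor}). Here $\eta$ is the factor risk premium, and pricing is \emph{exact} if all $\alpha_i$ vanish. Let $\omega_1\geqslant\dots\geqslant\omega_m$ be the eigenvalues of $\Lambda=\frac1T\int_0^T\eta(t)\eta(t)^\top dt$.

\begin{theorem}\label{th:factor}
Under Assumption F, the following statements hold.
\begin{itemize}
\item[(i)] The factor space $\R^m$ is a subspace of $H$, and $\mathcal Z=\mathcal V\cup\bigcup_i\CC u_i$. Consequently,
\begin{equation}\label{eq:Kd}
\Kd=\max\Big\{\sup_iK^{(i)},\ \max_{y\in\mathcal V,\ |y|\leqslant1}\bar y^\top\Lambda y\Big\}.
\end{equation}
\item[(ii)] $\Ud=U^*$ if and only if, for almost all $t$, one fixed asset $i$ prices all assets, i.e., $s_j(t)=\rho^{(ij)}s_i(t)$ for all $j$; or else pricing is exact and $\eta(t)$ lies, for almost all $t$, on one fixed real line through $0$ contained in $\mathcal V$.
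\item[(iii)] Let $m\geqslant1$. If pricing is exact and the limit points of $\{\beta_i\}$ contain a nonempty open set, then
\[
K=\omega_1+\dots+\omega_m,\qquad\Kd=\omega_1,\qquad
K_k=\sum_{j_1\leqslant\dots\leqslant j_k}\omega_{j_1}\cdots\omega_{j_k}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:factor}.
\end{proof}

In a finite market, decoupling therefore has a positive cost unless the joint optimum trades only one asset. In the large market of part (iii), a constant premium is exploited in full. A time-varying premium contributes only its first principal component to the growth rate. Section \ref{se:ex} shows that the complex points in \eqref{eq:Kd} cannot be omitted.

\subsection{The number of assets required}

It remains to ask how quickly finite markets approach the limit. In the next theorem, $U^*$ and $K=|\eta|^2$ refer to the infinite market.

\begin{theorem}\label{th:rate}
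Let the loadings be independent, with a common density $\nu$ that is bounded away from zero on some cube in $\R^m$. Suppose that Assumption F holds almost surely with nonrandom $\delta$ and $\Delta$, and that $s_i=\beta_i^\top\eta$ for a fixed $\eta\neq0$. There is a constant $c$, depending only on $\nu$ and $\Delta$, such that for all $n$ and $T$,
\[
1-\frac cn\,e^{cKT}\leqslant\frac{\E(\Ud_{[n]})}{U^*}\leqslant\frac n\delta\,e^{-\delta KT}.
\]
The expectation is taken over the random market parameters.
\end{theorem}
\begin{proof}
See Appendix \ref{app:rate}.
\end{proof}

At a fixed horizon, the expected loss is $O(1/n)$. At long horizons, a fixed efficiency in $(0,1)$ is first reached when $\ln n$ is of order $KT$.

\section{Numerical Study}

All values in this section are evaluations of the closed-form expressions above.

\subsection{The finite market case}

We first take the two-asset market simulated by \cite{LiWuZhang}, in which $s_1=0.06/0.1$, $s_2=0.08/0.15$ and $\rho=0.1$. Here $K\approx0.586$, $\Kd=0.36$ and
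\[
K_k=\frac{s_1^{2k}+s_2^{2k}-2(\rho s_1s_2)^k}{1-\rho^{2k}}.
\]
Table \ref{tab:two} shows that decoupling costs about one percent of the utility over one month, and more than half over five years.

\begin{table}[ht]
\centering
\caption{The efficiency in the two-asset market}\label{tab:two}
\begin{tabular}{lcccc}
\toprule
$T$ (years)&$1/12$&$1$&$5$&$10$\\\midrule
$\Ud/U^*$&0.99&0.88&0.44&0.15\\\bottomrule
\end{tabular}
\end{table}

Next, consider $n$ assets with equal constant Sharpe ratios and common correlation $\rho$. Then
\[
K_k=K^k\,\frac{n\big(\rho+(1-\rho)/n\big)^k}{1+(n-1)\rho^k}.
\]
In Table \ref{tab:equi}, the Sharpe ratios are scaled so that $KT=1$. Adding assets removes the loss when $\rho=0.3$, but not when $\rho=0$.

\begin{table}[ht]
\centering
\caption{The efficiency in equicorrelated markets with $KT=1$}\label{tab:equi}
\begin{tabular}{lcccc}
\toprule
&$n=29$&$n=57$&$n=340$&$n\to\infty$\\\midrule
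$\rho=0$&0.592&0.587&0.583&0.582\\
$\rho=0.3$&0.895&0.927&0.979&1\\\bottomrule
\end{tabular}
\end{table}

\subsection{The large market case}\label{se:ex}

In Theorem \ref{th:factor}(iii), take $m=2$. Let $\eta=(\sqrt K,0)^\top$ on the first half of the horizon and $\eta=(0,\sqrt K)^\top$ on the second. Then $K_k=(k+1)(K/2)^k$, so that
\[
1+4\gamma\Ud=\Big(1+\frac{KT}2\Big)e^{KT/2},\qquad1+4\gamma U^*=e^{KT}.
\]
Decoupling would cost nothing on either half alone, but over the whole horizon it halves the exponent.

Finally, take $m=3$ and $\beta_j=(b,\epsilon\cos j,\epsilon\sin j)^\top$, where $0<\epsilon<b$ and $b^2+\epsilon^2<1$. Let $\Gamma=(1-b^2-\epsilon^2)I$, and let pricing be exact with $\eta=(0,\sqrt K,0)^\top$. The loadings are dense in a circle, so $\mathcal J$ consists of the homogeneous multiples of $y_2^2+y_3^2-(\epsilon/b)^2y_1^2$. On $\mathcal V$ we have $|y_2|^2\leqslant|y_1|^2+|y_3|^2$, with equality at $(0,1,\sqrt{-1})^\top$. Since $\sup_jK^{(j)}=\epsilon^2K<K/2$, formula \eqref{eq:Kd} gives
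\[
\Kd=K/2 .
\]
The real points of $\mathcal V$ would give only $\epsilon^2K/(b^2+\epsilon^2)$. The agents thus earn half of the average profitability, however small their exposure $\epsilon$ to the priced factor is.

\section{Conclusion}

We have determined how much of the multi-asset MV utility can be earned by single-asset agents. The answer is a series in the Hadamard powers of the correlation and profitability matrices, and the usual average profitability is its first coefficient. The series grows at the rate $\Kd$. This is the profitability of the best asset in a finite market, and it can be as large as $K$ in a factor market.

We have assumed known deterministic coefficients and unconstrained positions. The effects of estimation error and of limits on each agent's leverage remain open, as does the sharp constant in the relation $\ln n\asymp KT$ of Theorem \ref{th:rate}.

\newpage
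\appendix

\section{The Proof of Theorem \ref{th:exact}}\label{app:exact}

The proof has three parts.

1. We describe the gains available to the $i$-th agent. For each centered $\xi\in L^2(\mathcal F^{(i)}_T)$, the linear backward equation
\[
dX_t=a_ts_i(t)\,dt+a_t\,dB^{(i)}_t,\qquad X_T=\xi,
\]
has a unique square-integrable solution $(X,a)$, which depends continuously on $\xi$, because $s_i$ is bounded \citep{PardouxPeng}. The position $a/\sigma^{(i)}$ has the gain $X-X_0$. Conversely, $G^{(i)}-\E(G^{(i)}_T)$ solves such an equation for any position. Hence $\theta^{(i)}\mapsto G^{(i)}_T-\E(G^{(i)}_T)$ is a bijection onto the centered elements of $L^2(\mathcal F^{(i)}_T)$.

Let $Z^{(i)}_t=\exp(-\int_0^ts_i\,dB^{(i)}-\frac12\int_0^ts_i^2\,dv)$. By It\^o's formula, $Z^{(i)}G^{(i)}$ is a local martingale. It is a martingale, since the suprema of the absolute values of both factors are square integrable. Therefore
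\begin{equation}\label{eq:budget}
\E(G^{(i)}_T)=-{\rm Cov}(G^{(i)}_T,Z^{(i)}_T).
\end{equation}

2. By the chaos expansion \citep[Section 1.1]{Nualart},
\[
G^{(i)}_T-\E(G^{(i)}_T)=\sum_{k\geqslant1}\frac{(-1)^{k+1}}{k!}I^{(i)}_k(f_{k,i}),\qquad
Z^{(i)}_T=1+\sum_{k\geqslant1}\frac{(-1)^k}{k!}I^{(i)}_k(q_{k,i}).
\]
By part 1, the symmetric kernels $f_k=(f_{k,1},\dots,f_{k,n})^\top$ can be chosen freely, subject to $\sum_k\|f_k\|_{L^2}^2/k!<\infty$. Repeated use of the It\^o isometry gives, for symmetric $f$ and $g$,
\[
\E\big(I^{(i)}_k(f)I^{(j)}_l(g)\big)=\mathbf 1_{\{k=l\}}\,k!\,(\rho^{(ij)})^k\int_{[0,T]^k}fg .
\]
Together with \eqref{eq:budget}, this yields
\begin{equation}\label{eq:split}
U=\sum_{k\geqslant1}\frac1{k!}\int_{[0,T]^k}\big(f_k^\top q_k-\gamma f_k^\top L^{\circ k}f_k\big).
\end{equation}
The Schur product theorem, applied to $(L-\ell_-I)\circ L^{\circ(k-1)}$ and $(\ell_+I-L)\circ L^{\circ(k-1)}$, shows that
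\begin{equation}\label{eq:schur}
\ell_-I\preceq L^{\circ k}\preceq\ell_+I .
\end{equation}
Thus each integrand in \eqref{eq:split} has the unique maximizer $f_k=(L^{\circ k})^{-1}q_k/(2\gamma)$. These kernels are symmetric. They are admissible by \eqref{eq:schur}, since $\|q_k\|_{L^2}^2=\sum_i(K^{(i)}T)^k$. As $\int q_kq_k^\top=T^kC^{\circ k}$, we have
\begin{equation}\label{eq:Kk}
\int_{[0,T]^k}q_k^\top(L^{\circ k})^{-1}q_k=T^kK_k .
\end{equation}
This proves \eqref{eq:main}, \eqref{eq:gain} and uniqueness.

3. If $s$ is constant, then $(-1)^kI^{(i)}_k(1)={\rm He}_k(-B^{(i)}_T;T)={\rm He}_k(s_iT-Y^{(i)}_T;T)$. Since $(\partial_t+\frac12\partial_x^2){\rm He}_k=0$ and $\partial_x{\rm He}_k=k\,{\rm He}_{k-1}$, It\^o's formula gives
\[
d\,{\rm He}_k(s_iT-Y^{(i)}_t;t)=-k\,{\rm He}_{k-1}(s_iT-Y^{(i)}_t;t)\,dY^{(i)}_t .
\]
We apply this to each term of \eqref{eq:gain}. The continuity in part 1 then gives \eqref{eq:stat}, with convergence in mean square on $[0,T]$.

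\section{The Proof of Theorem \ref{th:bounds}}\label{app:bounds}

(i) The matrix $C^{\circ k}$ is positive semidefinite with trace $\sum_i(K^{(i)})^k$. By \eqref{eq:schur}, $K_k$ lies between this trace divided by $\ell_+$ and this trace divided by $\ell_-$. We substitute these bounds into \eqref{eq:main}.

(ii) Let $w(t)=L^{-1}s(t)$, and set
\[
\pi_{ij}=\frac{\rho^{(ij)}}T\int_0^Tw_iw_j\,dt\geqslant0,\qquad
\pi_i=\sum_j\pi_{ij}=\frac1T\int_0^Tw_is_i\,dt .
\]
Then $\sum_i\pi_i=K$ and $\pi_{ij}\leqslant\min\{\pi_i,\pi_j\}$. Fix $k\geqslant2$. Let $f_i=\pi_i^{-k/2}w_i(t_1)\cdots w_i(t_k)$ if $\pi_i>0$, and $f_i=0$ otherwise. By Jensen's inequality,
\[
T^{-k}\int f^\top q_k=\sum_i\pi_i^{k/2}\geqslant n(K/n)^{k/2}.
\]
Summing over the indices with $\pi_i\pi_j>0$, we also have
\[
T^{-k}\int f^\top L^{\circ k}f=\sum_{i,j}\Big(\frac{\pi_{ij}}{\sqrt{\pi_i\pi_j}}\Big)^k
\leqslant\sum_{i,j}\frac{\pi_{ij}^2}{\pi_i\pi_j}\leqslant\sum_{i,j}\frac{\pi_{ij}}{\pi_i}\leqslant n .
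\]
The Cauchy--Schwarz inequality and \eqref{eq:Kk} give $(\int f^\top q_k)^2\leqslant T^kK_k\int f^\top L^{\circ k}f$. Hence $K_k\geqslant n(K/n)^k$. This also holds for $k=1$, and summation proves the bound. If $L=I$ and all $K^{(i)}=K/n$, equality holds for every $k$.

\section{The Proof of Theorem \ref{th:expl}}\label{app:expl}

Let $\bar a^{(i)}$ be obtained from $a^{(i)}$ by integrating out $\widetilde B^{(i)}$. The positions $\bar a^{(i)}/\sigma^{(i)}$ form a decoupled selection. Denote its gains by $\bar G^{(i)}$ and its utility by $\bar U$. We have $\E(\widetilde G^{(i)}_t\mid B)=\bar G^{(i)}_t$: this is immediate for simple integrands, and extends by $L^2$ approximation.

Put $R^{(i)}=\widetilde G^{(i)}-\bar G^{(i)}$. Given $B$, the variables $R^{(i)}_T$ are centered, and they are independent because each depends only on its own $\widetilde B^{(i)}$. Hence
\[
\E(\widetilde W_T)-\gamma\Var(\widetilde W_T)-w^o=\bar U-\gamma\sum_i\E\big((R^{(i)}_T)^2\big).
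\]
Since $dR^{(i)}=(a^{(i)}-\bar a^{(i)})\,dY^{(i)}+b^{(i)}d\widetilde B^{(i)}$, It\^o's formula for $e^{-\kappa_i}(R^{(i)})^2$ gives
\[
\E\big((R^{(i)}_T)^2\big)=\E\int_0^Te^{-\kappa_i}\Big[\big(a^{(i)}-\bar a^{(i)}+s_iR^{(i)}\big)^2+(b^{(i)})^2\Big]dt .
\]
The stochastic integrals have mean zero by the Burkholder--Davis--Gundy inequality, as $\sup_t|R^{(i)}_t|\in L^2$.

We now use $\bar U\leqslant\Ud$, drop the first square, and use that the Gaussian density maximizes entropy for a given variance. This bounds \eqref{eq:expl} by
\[
\Ud+\sum_i\E\int_0^T\Big[\frac\lambda2\ln\frac{2\pi e(b^{(i)})^2}{(\sigma^{(i)})^2}-\gamma e^{-\kappa_i}(b^{(i)})^2\Big]dt .
\]
The integrand is largest at $(b^{(i)})^2=\lambda e^{\kappa_i}/(2\gamma)$, which gives the stated value.

Under \eqref{eq:policy}, the difference $D=\widetilde G^{(i)}-\widehat G^{(i)}$ is the square-integrable solution of
\[
dD=-s_iD\,dY^{(i)}+b^{(i)}d\widetilde B^{(i)},\qquad D_0=0 .
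\]
It changes sign when $\widetilde B^{(i)}$ does, so $\E(D_t\mid B)=0$. Therefore $\bar a^{(i)}=\sigma^{(i)}\widehat\theta^{(i)}$, $R^{(i)}=D$ and $a^{(i)}-\bar a^{(i)}+s_iR^{(i)}=0$. All the above inequalities are then equalities.

\section{The Proof of Lemma \ref{le:proj}}\label{app:proj}

Let $\vartheta_{[n]}(t)$ be the vector in the span of $u_1,\dots,u_n$ whose inner product with $u_i$ is $s_i(t)$ for $i\leqslant n$. Then $\int_0^T\|\vartheta_{[n]}\|^2dt=TK_{[n]}$. For $n'>n$, the difference $\vartheta_{[n']}-\vartheta_{[n]}$ is orthogonal to that span, so
\[
\int_0^T\|\vartheta_{[n']}-\vartheta_{[n]}\|^2dt=T(K_{[n']}-K_{[n]}).
\]
Since $K<\infty$, the sequence converges in $L^2([0,T];H)$ to the required $\vartheta$. It is unique because the $u_i$ have dense span. The identities for $\langle Mu_i,u_j\rangle$ and $\tr M$ follow.

The tensors $u_1^{\otimes k},\dots,u_n^{\otimes k}$ have the Gram matrix $L_{[n]}^{\circ k}$, and their inner products with $\vartheta(t_1)\otimes\dots\otimes\vartheta(t_k)$ are the entries of $q_k$. Let $P_{k,[n]}$ be the projection onto their span. Then \eqref{eq:Kk} becomes
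\begin{equation}\label{eq:projn}
K_{k,[n]}=T^{-k}\int_{[0,T]^k}\big\|P_{k,[n]}\big(\vartheta(t_1)\otimes\dots\otimes\vartheta(t_k)\big)\big\|^2=\tr(P_{k,[n]}M^{\otimes k}).
\end{equation}
These projections increase to $P_k$. Monotone convergence, in the integral and then in the series, gives the formula for $\Ud$. Finally, $K_k\leqslant\tr(M^{\otimes k})=K^k$.

\section{The Proof of Theorem \ref{th:growth}}\label{app:growth}

For (i), it is enough to prove attainment and the bounds
\begin{equation}\label{eq:two}
(\Kd)^k\leqslant K_k\leqslant c\,(\Kd+\varepsilon)^k,\qquad k\geqslant1 .
\end{equation}
The argument has four parts.

1. \emph{Attainment and the lower bound.} Suppose that $z_j\in\mathcal Z$, $\|z_j\|\leqslant1$ and $z_j\to z$ weakly. Testing against elementary tensors shows that $z_j^{\otimes k}\to z^{\otimes k}$ weakly. Since $V_k$ is weakly closed, $z\in\mathcal Z$. As $M$ is compact, $\langle Mz_j,z_j\rangle\to\langle Mz,z\rangle$. A weakly convergent maximizing sequence thus yields a maximizer $z$. Because $z^{\otimes k}$ belongs to $V_k$ and has norm at most one,
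\[
K_k\geqslant\langle M^{\otimes k}z^{\otimes k},z^{\otimes k}\rangle=(\Kd)^k .
\]

2. \emph{A Banach algebra.} Set $V_0=\CC$ and $P_0=1$. Since $V_{k+l}\subset V_k\otimes V_l$,
\begin{equation}\label{eq:sub}
P_{k+l}=P_{k+l}(P_k\otimes I)=P_{k+l}(I\otimes P_l),\qquad P_{k+l}\preceq P_k\otimes I .
\end{equation}
Since $V_k$ consists of symmetric tensors, $P_k$ is unchanged by composition, on either side, with a permutation of the factors. Let $\mathcal A$ be the $\ell^1$-direct sum of the spaces $V_k$, $k\geqslant0$, with the product
\[
x*y=P_{k+l}(x\otimes y),\qquad x\in V_k,\ y\in V_l .
\]
The product is associative by \eqref{eq:sub}, commutative by symmetry, and satisfies $\|x*y\|\leqslant\|x\|\|y\|$. So $\mathcal A$ is a commutative unital Banach algebra. Note that $V_1=H_\CC$.

Let $\chi$ be a character of $\mathcal A$, i.e., a nonzero multiplicative linear functional. It has norm one, so $\chi=\langle\,\cdot\,,z_k\rangle$ on $V_k$ for some $z_k\in V_k$ with $\|z_k\|\leqslant1$. For $x_1,\dots,x_k\in H_\CC$,
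\[
\langle x_1\otimes\dots\otimes x_k,z_k\rangle=\chi(x_1*\dots*x_k)=\prod_{j=1}^k\langle x_j,z_1\rangle .
\]
Hence $z_k=z_1^{\otimes k}$ for every $k$, and $z_1\in\mathcal Z$. By Gelfand's theorem, the spectrum of an element is the set of its values under the characters. The spectrum of $x\in V_1$ is therefore contained in
\begin{equation}\label{eq:spec}
\{\langle x,z\rangle:\ z\in\mathcal Z,\ \|z\|\leqslant1\}.
\end{equation}

3. \emph{The upper bound.} By the spectral theorem, $M=M_1+M_2$ with positive operators such that $M_1$ has finite rank $N\geqslant1$ and $\tr M_2\leqslant\varepsilon/3$. Write $M_1=QQ^*$ with $Q:\CC^N\to H_\CC$. For a unit vector $\zeta\in\CC^N$ and $z$ as in \eqref{eq:spec},
\[
|\langle Q\zeta,z\rangle|^2\leqslant|Q^*z|^2=\langle M_1z,z\rangle\leqslant\Kd .
\]
Let $\varrho=(\Kd+\varepsilon/3)^{1/2}$. The resolvent $(v-Q\zeta)^{-1}\in\mathcal A$ exists for $|v|\geqslant\varrho$. It is continuous, and hence bounded, on the compact set $\{|v|=\varrho,\ |\zeta|=1\}$. Cauchy's formula for the $k$-th power of $Q\zeta$ reads
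\[
P_k(Q\zeta)^{\otimes k}=\frac1{2\pi\sqrt{-1}}\oint_{|v|=\varrho}v^k(v-Q\zeta)^{-1}dv .
\]
It gives $\|P_k(Q\zeta)^{\otimes k}\|^2\leqslant c_1\varrho^{2k}$, with $c_1$ independent of $k$ and $\zeta$.

By Schur's lemma, the average over the unit sphere of the projection onto $\zeta^{\otimes k}$ is the symmetrization operator divided by $\binom{k+N-1}k$. Symmetrization commutes with $Q^{\otimes k}$ and is absorbed by $P_k$. Hence, with $d\zeta$ the uniform probability measure,
\[
\tr(P_kM_1^{\otimes k})=\binom{k+N-1}k\int\|P_k(Q\zeta)^{\otimes k}\|^2d\zeta\leqslant c\,(\Kd+2\varepsilon/3)^k
\]
for all $k\geqslant0$, because the binomial coefficient is a polynomial in $k$. We now expand $(M_1+M_2)^{\otimes k}$, and use permutation invariance and \eqref{eq:sub}:
\begin{align*}
K_k&=\sum_{j=0}^k\binom kj\tr\big(P_k(M_1^{\otimes j}\otimes M_2^{\otimes(k-j)})\big)\\
&\leqslant\sum_{j=0}^k\binom kj\tr(P_jM_1^{\otimes j})(\tr M_2)^{k-j}\leqslant c\,(\Kd+\varepsilon)^k .
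\end{align*}
The constant depends only on $\varepsilon$, the $u_i$ and $M$, and hence only on $\varepsilon$, $L$ and $C$. This proves \eqref{eq:two}.

4. \emph{The equivalences.} If $\Kd=K$, then \eqref{eq:two} and Lemma \ref{le:proj} give $K_k=K^k$ for all $k$, so $\Ud=U^*$. If $\Kd<K$, then $K_k<K^k$ for large $k$, so $\Ud<U^*$. Next, for $\|z\|\leqslant1$,
\[
\langle Mz,z\rangle=\frac1T\int_0^T|\langle z,\vartheta(t)\rangle|^2dt\leqslant K,
\]
with equality if and only if $\|z\|=1$ and $\vartheta(t)\in\CC z$ almost everywhere. In that case $\CC z$ is spanned by a real vector, because $\vartheta$ is real and not almost everywhere zero. As the supremum is attained and $\mathcal Z$ is closed under scalar multiplication, (b) and (c) are equivalent.

\section{The Proof of Theorem \ref{th:factor}}\label{app:factor}

1. \emph{The space $H$.} Let $H_0$ be a real Hilbert space with vectors $e_i$ of dense span and Gram matrix $\Gamma$. By Assumption F, they form a Riesz basis. Its dual basis $\{e_i^*\}$ has dense span and satisfies $\langle e_i,e_j^*\rangle=\mathbf 1_{\{i=j\}}$. Set $u_i=\beta_i+e_i\in\R^m\oplus H_0$. If $y+x$, with $y\in\R^m$ and $x\in H_0$, is orthogonal to every $u_i$, then
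\[
\sum_i(y^\top\beta_i)^2=\sum_i\langle x,e_i\rangle^2\leqslant\Delta\|x\|^2 .
\]
So $y=0$, and then $x=0$. We may therefore take $H=\R^m\oplus H_0$. The decomposition \eqref{eq:apt} holds with $\eta$ the $\R^m$-component of $\vartheta$ and $\alpha_i=\langle\vartheta,e_i\rangle$. It is unique by the last condition of Assumption F.

2. \emph{A tensor estimate.} A sequence $\{g_i\}$ has Bessel bound $b$ if $\sum_i|\langle x,g_i\rangle|^2\leqslant b\|x\|^2$ for all $x$. Equivalently, $\|\sum_ic_ig_i\|^2\leqslant b\sum_i|c_i|^2$ for all square-summable $\{c_i\}$. The sequences $\{e_i\}$ and $\{e_i^*\}$ have Bessel bounds $\Delta$ and $1/\delta$.

If $\{g_i\}$ has Bessel bound $b$ and $\|v_i\|\leqslant a$, then $\{g_i\otimes v_i\}$ has Bessel bound $a^2b$. Indeed, write $F=\sum_jx_j\otimes o_j$ with $\{o_j\}$ orthonormal. Then $|\langle F,g_i\otimes v_i\rangle|^2\leqslant a^2\sum_j|\langle x_j,g_i\rangle|^2$, and we sum over $i$. In particular, $\{(e_i^*)^{\otimes k}\}$ has a finite Bessel bound. Since $|\beta_i|\leqslant\|u_i\|=1$, the sequence
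\begin{equation}\label{eq:bessel}
u_i^{\otimes k}-\beta_i^{\otimes k}=\sum_{j=1}^k\beta_i^{\otimes(j-1)}\otimes e_i\otimes u_i^{\otimes(k-j)}
\end{equation}
has Bessel bound $k^2\Delta$.

3. \emph{The hull.} Let $z\in\mathcal Z$, and suppose that $\langle z,e_i^*\rangle\neq0$ for some $i$. For every real $x\perp u_i$, the tensor $e_i^*\otimes x$ is orthogonal to all $u_j^{\otimes2}$, and hence to $z^{\otimes2}$. Thus $\langle z,x\rangle=0$, which forces $z\in\CC u_i$. If there is no such $i$, then $z\in\CC^m$. It remains to show that $\mathcal Z\cap\CC^m=\mathcal V$.

Let $y\in\mathcal Z\cap\CC^m$, and let $p\in\mathcal J$ have degree $k$. Write $p(x)=\langle x^{\otimes k},F_0\rangle$ with $F_0\in(\R^m)^{\otimes k}$. By part 2, the series
\[
F=F_0-\sum_ip(\beta_i)(e_i^*)^{\otimes k}
\]
converges. For every $j$ we have $\langle u_j^{\otimes k},F\rangle=p(\beta_j)-p(\beta_j)=0$, so $F\perp V_k$. Hence $p(y)=\langle y^{\otimes k},F\rangle=0$, and $y\in\mathcal V$.

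Conversely, let $y\in\mathcal V$, and let $F$ be a real tensor orthogonal to $V_k$. The polynomial $p(x)=\langle x^{\otimes k},F\rangle$ on $\R^m$ satisfies
\[
p(\beta_i)=-\langle u_i^{\otimes k}-\beta_i^{\otimes k},F\rangle .
\]
By \eqref{eq:bessel}, these values are square summable. Thus $p$ is zero or belongs to $\mathcal J$, and $\langle y^{\otimes k},F\rangle=p(y)=0$. Since $V_k$ is invariant under complex conjugation, its orthogonal complement is spanned by real tensors. Hence $y^{\otimes k}\in V_k$ for every $k$.

4. \emph{The three statements.} We have $\langle Mu_i,u_i\rangle=K^{(i)}$, and $\langle My,y\rangle=\bar y^\top\Lambda y$ for $y\in\CC^m$. This proves (i).

Statement (ii) is condition (c) of Theorem \ref{th:growth} for this hull. Indeed, $\vartheta(t)\in\R u_i$ means that $s_j(t)=\rho^{(ij)}s_i(t)$ for all $j$, and $\vartheta(t)\in\R^m$ means that all $\alpha_i(t)$ vanish.

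For (iii), each $p\in\mathcal J$ vanishes at every limit point of $\{\beta_i\}$, and hence identically. So $\mathcal V=\CC^m$. By polarization, $V_k$ contains all symmetric tensors over $\CC^m$. Thus $P_k$ acts on $(\CC^m)^{\otimes k}$ as symmetrization. Under exact pricing $M=\Lambda\oplus0$, which gives $K=\tr\Lambda$ and $\Kd=\omega_1$. Finally, $K_k$ is the trace of $\Lambda^{\otimes k}$ on the symmetric tensors, where its eigenvalues are the products $\omega_{j_1}\cdots\omega_{j_k}$ with $j_1\leqslant\dots\leqslant j_k$.

\section{The Proof of Theorem \ref{th:rate}}\label{app:rate}

1. \emph{The upper bound.} We have $L_{[n]}\succeq\delta I$ and $|\beta_i|^2=1-\Gamma_{ii}\leqslant1-\delta$, so $K^{(i)}\leqslant(1-\delta)K$. By Theorem \ref{th:bounds}(i),
\[
4\gamma\Ud_{[n]}\leqslant\frac n\delta\big(e^{(1-\delta)KT}-1\big)\leqslant\frac n\delta\,e^{-\delta KT}\big(e^{KT}-1\big).
\]

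2. \emph{The lower bound.} There is a constant $c_0$, depending only on $\nu$, such that every homogeneous polynomial $p$ of degree $k\geqslant1$ satisfies
\begin{equation}\label{eq:leg}
p(\eta)^2\leqslant(c_0K)^k\int p^2\nu .
\end{equation}
To see this, expand $p$ in the orthonormal product Legendre polynomials of the cube on which $\nu$ is bounded below. At most $(k+1)^m$ of them occur, each of total degree at most $k$. By the three-term recurrence, each is bounded on the unit ball by the $k$-th power of a constant that depends only on the cube. The Cauchy--Schwarz inequality and $p(\eta)=K^{k/2}p(\eta/|\eta|)$ give \eqref{eq:leg}.

By \eqref{eq:leg} and the Riesz representation theorem, there is a polynomial $g_k$ such that
\[
\E\big(g_k(\beta_1)\beta_1^{\otimes k}\big)=\eta^{\otimes k},\qquad\E\big(g_k(\beta_1)^2\big)\leqslant(c_0K)^k .
\]
Here $\vartheta=\eta$. By \eqref{eq:projn}, $K^k-K_{k,[n]}$ is the squared distance from $\eta^{\otimes k}$ to the span of $u_1^{\otimes k},\dots,u_n^{\otimes k}$. We bound it using the element $\frac1n\sum_{i\leqslant n}g_k(\beta_i)u_i^{\otimes k}$. The tensors in \eqref{eq:bessel} are orthogonal to $(\R^m)^{\otimes k}$, so
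\[
K^k-K_{k,[n]}\leqslant\Big\|\eta^{\otimes k}-\frac1n\sum_{i=1}^ng_k(\beta_i)\beta_i^{\otimes k}\Big\|^2+\frac{k^2\Delta}{n^2}\sum_{i=1}^ng_k(\beta_i)^2 .
\]
Taking expectations, and using independence and $|\beta_i|\leqslant1$, we obtain
\[
\E\big(K^k-K_{k,[n]}\big)\leqslant\frac{(1+k^2\Delta)(c_0K)^k}n\leqslant\frac{(cK)^k}n
\]
for some $c\geqslant1$ that depends only on $\nu$ and $\Delta$. Summing with the weights $T^k/k!$ gives
\[
4\gamma\big(U^*-\E(\Ud_{[n]})\big)\leqslant\frac{e^{cKT}-1}n\leqslant\frac cn\,e^{cKT}\big(e^{KT}-1\big),
\]
which is the stated bound.

\end{document}
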